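# Cleisthenes: The Cost of Carry Bits in Byzantine-resilient Gradient Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

Redundant gradient computation provides Byzantine resilience and compression together. With redundancy $2s+r_c$, a parameter server tolerates $s$ adversaries while each node sends only $d/r_c$ numbers. This trade-off counts the numbers but not their length, which grows because integer sums produce carries. In this paper, we study how long they must be. Let $B$ gradients with entries in $\{0,\dots,L\}$ be spread over $P$ nodes, and put $t=Br_c/P$. We show that every linear gradient code, under every allocation, needs $\log_2(Lt)-o(1)$ bits per number. We then give a code, Cleisthenes, that attains this bound when $t$ is large and the redundancy is $o(P)$. The cost of carries therefore need not grow with $s$, although it does for the block codes of Draco and Solon. For arbitrary encoders on random mini-batches, the answer is $\log_2(L\sqrt t)$ up to doubly logarithmic terms. Our method also determines the leading constant in the composition complexity of majority.

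## 1 Introduction

In the parameter server (PS) model, compute nodes evaluate gradients and a server adds them. Two concerns shape the design of such systems: some nodes may be Byzantine, and the messages are large. Solon, due to Chen et al. [1], handles both through redundancy. If each gradient is computed by $r=2s+r_c$ nodes, then messages of dimension $d/r_c$ suffice against $s$ adversaries. For a class of encoders that they call regular, no smaller redundancy works.

However, a network carries bits. Chen et al. observe that interleaving digits reduces the dimension of a message without any evident saving, and they restrict to regular encoders in the expectation that linear combinations leave the bit length alone. This is not quite so. A sum of $k$ signs has $k+1$ possible values, and their nodes transmit such sums. For low-precision gradients, the carries can be most of the message.

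It is not obvious that carries are needed. An allocation may overlap in arbitrary ways, nodes may mix coordinates and reduce them modulo anything, and the server wants only the grand total. Thus we ask: ***at a given redundancy, how many bits must each transmitted number have, and does the answer grow with the number of adversaries?***

We show that the answer is governed by $t=Br_c/P$. A node computes $Br/P$ gradients on average, but it need only pay for the carries of $t$ of them, and no linear code pays less. To achieve this, Cleisthenes sums the gradients in bundles of size about $t$ and gives the bundles to overlapping windows of nodes. All bundles then share the same $2s$ parity checks.

**Example.** Take six nodes, six gradients with entries in $\{0,1\}$, $s=1$ and $r=3$. The block code forms two groups of three nodes. Each group sum has entries in $\{0,1,2,3\}$, so a node sends 2 bits per coordinate. Instead, form four bundles of sizes $1,2,1,2$, and pack their sums into elements $u_0,\dots,u_3$ of a large prime field with generator $\alpha$. Node $j\in\{0,\dots,5\}$ sends the coefficient of $X^j$ in
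$$(u_0+u_1X+u_2X^2+u_3X^3)(X-\alpha)(X-\alpha^2).$$
Each bundle is used by three nodes, and one wrong coefficient can be corrected. The cost is about $\log_2 3$ bits per coordinate. With one-bit entries, $B=P$, $r_c=1$ and any $s\le P/4$, the same cost suffices, while the block code needs $\log_2(2s+2)$. ∎

**Contributions.** We make three contributions.

1. A lower bound of $\log_2(Lt)-o(1)$ bits per number for all linear encoders, and a code that matches it.
2. A lower bound of about $\log_2(L\sqrt t)$ for arbitrary encoders, and a code that matches it on random mini-batches up to doubly logarithmic terms.
3. A proof that computing the majority of $n$ bits from Boolean functions of $k\le\sqrt n$ bits each takes $(1+o(1))(n/k)\log_2k$ functions as $k\to\infty$. Previously this was known up to a constant factor [9].

For arbitrary encoders on worst-case vectors, our bounds leave a gap of about $\frac12\log_2t$ bits, which we do not close.

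Section 2 reviews related work. Section 3 gives the model, the lower bounds and the codes. Section 4 compares the codes numerically.

## 2 Related work

Gradient coding was introduced against stragglers [3], adapted to Byzantine nodes in Draco [2], and combined with dimension reduction in [4, 1]. Jahani-Nezhad and Maddah-Ali [5] found the optimal message dimension of linear codes for every allocation. Interactive schemes lower the redundancy further [7, 8]. These works measure the coded gradient in real numbers or finite field symbols, so carries do not appear in their bounds. Our code uses shifts of a Reed–Solomon generator polynomial, and cyclic codes already appear in [6, 2]. The difference is that we decode many short partial sums, which permits a small alphabet.

Sign quantization with majority vote [13], also with redundancy [14], sends one bit per coordinate. It aims at a robust descent direction, whereas we recover the sum of the quantized gradients exactly. Exact computation of arithmetic sums has been studied on small fixed networks [11, 12].

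The closest lower bound comes from circuit complexity. Following Hrubeš and Rao [10], let $\mathrm{CC}_k(f)$ be the least number of Boolean functions of $k$ variables each whose values determine $f$. Lecomte, Ramakrishnan and Tan [9] proved $\mathrm{CC}_k=\Omega((n/k)\log k)$ for Hamming weight and majority when $k\le n^{1-\epsilon}$. This concerns one coordinate, one-bit entries and no adversaries. Their key observation is that a variable read by few functions must leak information. Our Theorem 2 is a vector-valued, Byzantine version of that argument, with a sharp exponent. Theorems 3 and 4 use a different argument, which counts transcripts while the inputs are released one unit at a time. We also use the control and buffer variables of [9], and the standard compression technique for sumsets [15, 16].

## 3 Cleisthenes

This section states our bounds and describes the codes. All proofs are in the appendix.

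### 3.1 Preliminaries

**Basic notations.** We write $\log$ for $\log_2$. Entropy $H$ and mutual information $I$ are in nats. For sets $Y,Y'\subseteq\mathbb Z^d$, the sumset is $Y+Y'$, and $C=\{0,1\}^d$. All $O(\cdot)$ terms hide absolute constants.

**Distributed learning.** There are $P\ge2$ nodes and $B\ge P$ quantized gradients $\mathbf g_1,\dots,\mathbf g_B\in\{0,\dots,L\}^d$, which are the columns of $\mathbf G$. Signs correspond to $L=1$. The PS must compute $\mathbf S=\sum_i\mathbf g_i$ over the integers. Up to $s$ nodes send arbitrary messages, chosen with full knowledge of $\mathbf G$.

### 3.2 Framework

As in [1], a *mechanism* is a triple $(\mathbf A,E,D)$.

**Allocation matrix, $\mathbf A$.** The matrix $\mathbf A\in\{0,1\}^{P\times B}$ assigns gradient $i$ to a set $\mathcal N_i$ of nodes. The redundancy $r$ is the average of $|\mathcal N_i|$. Put
$$k_i=|\mathcal N_i|-2s,\qquad r_c=r-2s,\qquad t=Br_c/P.$$
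Thus $r_c$, the average of the $k_i$, is the best compression ratio allowed by [1].

**Encoding functions, $E$.** Node $j$ sends a function $E_j(\mathbf G)$ of its assigned gradients. The tuple $E(\mathbf G)$ of honest messages is the *transcript*. We write $V_i(\mathbf G)$ for the messages of the nodes outside $\mathcal N_i$. These do not depend on $\mathbf g_i$.

**Decoding function, $D$.** The PS applies $D$ to the received messages. An input $\mathbf G$ is *safe* if $D$ returns $\mathbf S$ however at most $s$ messages are altered.

**Definition 1.** A mechanism *tolerates $s$ adversaries* if every input is safe. On a random input, its *failure probability* is the probability that the input is not safe. If $Q$ is the largest number of values taken by an honest message, its *word length* is
$$\beta=\frac{r_c}{d}\log Q.$$

If a message is viewed as $d/r_c$ numbers, then $\beta$ is the number of bits in each. The definition does not require messages to have this form.

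### 3.3 Encoding and decoding functions

How small can the word length be? We begin with the counting form of the redundancy bound in [1].

**Lemma 1.** *Two safe inputs whose transcripts differ at no more than $2s$ nodes have the same sum. If all inputs are safe, then $k_i\ge1$, and the inputs with any given value of $V_i$ have at most $Q^{k_i}$ different sums.*

Varying only $\mathbf g_i$ gives $Q^{k_i}\ge(L+1)^d$, and hence $\beta\ge\log(L+1)$. This bound sees no carries. For the block allocation of [1, 2], we may vary all $Br/P$ gradients of a group at once, and obtain
$$\beta\ge\log(1+LBr/P)\tag{1}$$
for any encoders. Other allocations need not contain such groups, so this argument does not extend to them. Nevertheless, carries cannot be avoided.

**Theorem 2.** *Let $d\ge3$ and $Lt\ge4$. Suppose a mechanism has failure probability at most $1/(4\ln(LB+1))$ when the entries of $\mathbf G$ are independent and uniform. Then*
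$$\beta\ge\log(L\sqrt t)-\tfrac12\log\log(Lt)-O(1).$$

In particular, this holds for every mechanism that tolerates $s$ adversaries. For linear encoders we can double the carry term and remove the losses.

**Definition 2.** A mechanism is *linear* if each $E_j$ is the restriction of a homomorphism from $\mathbb Z^{d\times B}$ to an abelian group, which ignores the columns not assigned to node $j$.

This includes linear codes over the reals, the complex numbers, finite fields and the integers modulo any number. In particular, it includes the encoders of [1–6].

**Theorem 3.** *For every $\epsilon>0$ there is a $K$ such that every linear mechanism with $Lt\ge K$ that tolerates $s$ adversaries satisfies*
$$\beta\ge\log(Lt)-\epsilon.$$

The constant $K$ depends only on $\epsilon$. So the theorem is uniform in the dimension, the allocation and $s$. It shows that $\log t$ carry bits are needed however high the precision $L$ is.

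For one coordinate and no adversaries, linearity is unnecessary. The carries are then needed even if the server wants only the majority vote.

**Theorem 4.** *Let $1\le k\le n$.*

*(a) If functions of at most $k$ variables each, with arbitrary ranges, determine the Hamming weight of $x\in\{0,1\}^n$, then they take at least $\big(k+1-\frac12\ln(k+1)\big)^{n/k}$ joint values.*

*(b) If $\kappa=\min(k,n/k)\ge4$, then $\mathrm{CC}_k(\mathrm{MAJ}_n)\ge\frac nk\big(\log\kappa-2\log\log\kappa-O(1)\big)$.*

Disjoint block sums take $(k+1)^{n/k}$ joint values when $k\mid n$. They also give $\mathrm{CC}_k(\mathrm{MAJ}_n)\le\lceil n/k\rceil\lceil\log(k+1)\rceil$. So (b) has the right leading constant for $k\le\sqrt n$.

### 3.4 Optimal coding schemes

The bound (1) exceeds that of Theorem 3 by about $\log(1+2s/r_c)$. Can a different allocation close this gap? We show that it can.

In this subsection, $r_c$ is a positive integer dividing $d$, $r=2s+r_c\le P$, and $d\ge P^2$. Put
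$$d_c=d/r_c,\qquad m=\lfloor(P-2s)/r_c\rfloor,\qquad t_+=\lceil B/m\rceil.$$

**Banded code.** Split the gradients into bundles $b=0,\dots,m-1$, of sizes $\lfloor(b+1)B/m\rfloor-\lfloor bB/m\rfloor$. Number the nodes $0,\dots,P-1$, and assign bundle $b$ to nodes $br_c,\dots,br_c+r-1$.

Choose a prime $p$ between $(1+Lt_+)^{d_c}$ and twice that number, and a generator $\alpha$ of $\mathbb F_p^\times$. Cut the sum of bundle $b$ into $r_c$ slices of $d_c$ entries. Read slice $a\in\{0,\dots,r_c-1\}$ as an integer in base $1+Lt_+$, which gives $u_{b,a}\in\mathbb F_p$. Define
$$u(X)=\sum_{b,a}u_{b,a}X^{br_c+a},\qquad \Gamma(X)=\prod_{e=1}^{2s}(X-\alpha^e).$$
Node $j$ sends the coefficient of $X^j$ in $u(X)\Gamma(X)$.

**Algorithm 1: Decoder function $D$.**

1. Use Reed–Solomon decoding to find the multiple of $\Gamma$ of degree less than $P$ that differs from the received word in at most $s$ coefficients.
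2. Divide by $\Gamma$ and read off the $u_{b,a}$.
3. Unpack the bundle sums and add them over the integers.

The next lemma shows that both the encoders and the decoder are well defined.

**Lemma 5.** *Each message depends only on the bundles assigned to its node. Distinct multiples of $\Gamma$ of degree less than $P$ differ in at least $2s+1$ coefficients.*

**Theorem 6.** *The banded code is linear, tolerates $s$ adversaries and has redundancy $2s+r_c$. Its word length is at most $\log(1+Lt_+)+1/P$. No node computes more than $\big\lceil\lceil r/r_c\rceil B/m\big\rceil$ gradients.*

If $r\le P/2$, then $t_+\le3t$. If $t\to\infty$ and $r/P\to0$, then $t_+=(1+o(1))t$. Theorems 3 and 6 therefore determine the optimal word length of linear codes. It is $\log(Lt)+O(1)$ in the first regime and $\log(Lt)+o(1)$ in the second. Together with Theorem 2 and Lemma 1, they also show that the optimum over all mechanisms is $\Theta(\log(1+Lt))$ when $r\le P/2$.

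**Random mini-batches.** In stochastic gradient descent, different bundles have nearly equal sums. This saves half of the carry bits, even though the nodes do not know the mean gradient.

**Theorem 7.** *Let $r\le P/2$, $r_c\log t\le P$ and $0<\delta<1$. There is a mechanism with the banded allocation and*
$$\beta\le\log(L\sqrt t)+\tfrac12\log\log(d/\delta)+O(1)$$
*whose failure probability is at most $\delta$ whenever the gradients are independent samples from a common distribution on $\{0,\dots,L\}^d$.*

This matches Theorem 2 up to doubly logarithmic terms.

## 4 Numerical comparison

The table evaluates (1) and Theorem 6 for sign gradients with $B=P=100$, omitting the term $1/P$. These are values of the formulas; we ran no training experiments. The first row uses the values of $P$, $s$ and $r_c$ from the experiments in [1].

| $s$ | $r_c$ | $r$ | Block: $\beta$ at least | Banded: $\beta$ at most | Peak load, block / banded |
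|---|---|---|---|---|---|
| 5 | 10 | 20 | 4.39 | 3.70 | 20 / 23 |
| 9 | 2 | 20 | 4.39 | 2.00 | 20 / 25 |
| 12 | 1 | 25 | 4.70 | 1.58 | 25 / 33 |

Both codes use the same total computation. The banded code has a higher peak load because the nodes near its two ends do less work.

## 5 Conclusion

We studied the trade-off among redundancy, compression and Byzantine resilience when communication is measured in bits. Carries add $\log t$ bits to each number for linear codes, and about half as many for the best codes on random mini-batches. No allocation avoids them, but a banded allocation keeps them from growing with the number of adversaries.

## References

[1] L. Chen, L. Chen, H. Wang, S. Davidson, E. Dobriban. Solon: Communication-efficient Byzantine-resilient distributed training via redundant gradients. arXiv:2110.01595.

[2] L. Chen, H. Wang, Z. Charles, D. Papailiopoulos. DRACO: Byzantine-resilient distributed training via redundant gradients. ICML, 2018.

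[3] R. Tandon, Q. Lei, A. Dimakis, N. Karampatziakis. Gradient coding: Avoiding stragglers in distributed learning. ICML, 2017.

[4] M. Ye, E. Abbe. Communication-computation efficient gradient coding. ICML, 2018.

[5] T. Jahani-Nezhad, M. A. Maddah-Ali. Optimal communication-computation trade-off in heterogeneous gradient coding. arXiv:2103.01589.

[6] N. Raviv, R. Tandon, A. Dimakis, I. Tamo. Gradient coding from cyclic MDS codes and expander graphs. ICML, 2018.

[7] C. Hofmeister, L. Maßny, E. Yaakobi, R. Bitar. Byzantine-resilient gradient coding through local gradient computations. IEEE Trans. Inf. Theory, 2025.

[8] A. Wüllner, C. Hofmeister, L. Maßny. A unifying perspective on Byzantine-resilient gradient coding. arXiv:2612.48108.

[9] V. Lecomte, P. Ramakrishnan, L.-Y. Tan. The composition complexity of majority. CCC, 2022. arXiv:2205.02374.

[10] P. Hrubeš, A. Rao. Circuits with medium fan-in. CCC, 2015.

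[11] A. Tripathy, A. Ramamoorthy. On computation rates for arithmetic sum. arXiv:1601.07228.

[12] X. Guang, R. Zhang. Zero-error distributed function compression for binary arithmetic sum. arXiv:2305.06619.

[13] J. Bernstein, J. Zhao, K. Azizzadenesheli, A. Anandkumar. signSGD with majority vote is communication efficient and fault tolerant. ICLR, 2019.

[14] J. Sohn, D.-J. Han, B. Choi, J. Moon. Election coding for distributed learning: Protecting SignSGD against Byzantine attacks. arXiv:1910.06093.

[15] B. Bollobás, I. Leader. Sums in the grid. Discrete Math., 1996.

[16] B. Green, T. Tao. Compressions, convex geometry and the Freiman–Bilu theorem. Q. J. Math., 2006.

[17] R. J. Gardner. The Brunn–Minkowski inequality. Bull. Amer. Math. Soc., 2002.

[18] F. Chung, R. Graham, P. Frankl, J. Shearer. Some intersection theorems for ordered sets and graphs. J. Combin. Theory Ser. A, 1986.

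## Appendix

**Outline.** Section A contains the proofs, and Section B discusses limitations. Throughout, $q=\beta\ln2=(r_c/d)\ln Q$.

## A Proofs

### A.1 Proof of Lemma 1

If two transcripts differ at no more than $2s$ nodes, some received word is within $s$ changes of both. When both inputs are safe, $D$ maps this word to both sums, so the sums are equal.

Suppose all inputs are safe. Changing only $\mathbf g_i$ changes the sum, so $|\mathcal N_i|>2s$. Fix any $k_i$ nodes of $\mathcal N_i$. Their messages, together with $V_i$, cover all but $2s$ nodes and so determine the sum. These messages take at most $Q^{k_i}$ joint values. ∎

### A.2 Proof of Theorem 2

We first show that a sum of small entropy leaks information about a uniform summand.

**Lemma 8.** *Let $X$ be uniform on $\{0,\dots,L\}$, let $Y$ be an independent integer random variable with finite support, and let $S=X+Y$. Then*
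$$I(X;S)\ge\tfrac1{72}(L+1)^2e^{-2H(S)}.$$

*Proof.* A most likely value $s_0$ of $S$ has probability at least $e^{-H(S)}$. Hence
$$w:=\Pr(s_0-L\le Y\le s_0)=(L+1)\Pr(S=s_0)\ge(L+1)e^{-H(S)}.$$
Let $f(z)$ be $z-s_0$ clipped to $[-L,L]$. Since $f$ is nondecreasing, $\operatorname{Cov}(X,f(X+y))\ge0$ for every $y$. For $y\in[s_0-L,s_0]$, this covariance equals $\operatorname{Var}X\ge L^2/12$. So $\operatorname{Cov}(X,f(S))\ge wL^2/12$.

On the other hand, $|\mathbb E[X\mid S]-\mathbb EX|$ is at most $L$ times the total variation distance between the posterior and prior laws of $X$. Pinsker's and Jensen's inequalities give
$$\operatorname{Cov}(X,f(S))=\mathbb E\big[f(S)(\mathbb E[X\mid S]-\mathbb EX)\big]\le L^2\sqrt{I(X;S)/2}.$$
Thus $I(X;S)\ge w^2/72$. ∎

Now let $\mathbf G$ be uniform, let $Z=E(\mathbf G)$, and let $\delta$ be the failure probability. By Lemma 1, any $P-2s$ messages determine $\mathbf S$ on safe inputs. By Fano's inequality, the entropy of $\mathbf S$ given these messages is at most
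$$\ln2+\delta d\ln(LB+1)\le d/2.$$
Since $\mathbf g_i$ is independent of $V_i$ and the other gradients, $H(\mathbf S\mid V_i)\ge d\ln2>d/2$. So $k_i\ge1$, and in particular $t\ge1$. We obtain
$$H(\mathbf S\mid V_i)\le k_i\ln Q+d/2,\qquad H(Z,\mathbf S)\le P\ln Q+d/2.\tag{2}$$

Let $g_{ic}$ be coordinate $c$ of $\mathbf g_i$. It is independent of $(S_c-g_{ic},\,\mathbf S_{<c},\,V_i)$. Lemma 8 and convexity therefore give
$$I(g_{ic};Z,\mathbf S)\ge I(g_{ic};S_c\mid\mathbf S_{<c},V_i)\ge\tfrac1{72}(L+1)^2e^{-2H(S_c\mid\mathbf S_{<c},V_i)}.$$
By the chain rule and (2), the average of $H(S_c\mid\mathbf S_{<c},V_i)$ over $i$ and $c$ is at most $q+\frac12$. The entries $g_{ic}$ are independent, so
$$P\ln Q+\frac d2\ge H(Z,\mathbf S)\ge\sum_{i,c}I(g_{ic};Z,\mathbf S)\ge\frac{Bd}{72}(L+1)^2e^{-2q-1}.$$
Multiply by $2r_c/(Pd)$ and use $r_c\le P$. With $x=2q+1$, this gives
$$xe^x\ge T:=t(L+1)^2/36.$$
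If $T\ge e$, then $x\ge\ln T-\ln\ln T$, which proves the theorem. If $T<e$, then $L$ and $t$ are bounded and the claim follows from $\beta\ge0$. ∎

### A.3 Proof of Theorem 3

We enlarge the ranges of the gradients one unit at a time and track the number of transcripts. When the sums compatible with a value of $V_i$ form a small set, enlarging the range of $\mathbf g_i$ creates many new transcripts. Linearity forces these sets to be small early in the process.

For a profile $\ell\in\{0,\dots,L\}^B$, let $\mathcal X(\ell)$ be the set of inputs with $\mathbf g_i\in\{0,\dots,\ell_i\}^d$ for all $i$. Let $F(\ell)$ be the number of their transcripts. Then $F(0)=1$ and $F(L\mathbf 1)\le Q^P$. Let $Y_{i,v}(\ell)$ be the set of sums of inputs in $\mathcal X(\ell)$ with $V_i=v$, and define
$$\gamma_i(\ell)=\frac1d\,\ln\ \min_v\ \min_{\emptyset\ne Y\subseteq Y_{i,v}(\ell)}\frac{|Y+C|}{|Y|}.$$
This quantity is positive, and it does not increase when $\ell$ increases.

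**Lemma 9.** *If $\ell_i<L$, then $F(\ell+e_i)\ge e^{d\gamma_i(\ell)}F(\ell)$.*

*Proof.* By Lemma 1, each transcript determines its sum. Let $n_v(y)$ count the transcripts from $\mathcal X(\ell)$ with $V_i=v$ and sum $y$. Define $n'_v(y)$ likewise for $\ell+e_i$.

Adding $c\in C$ to $\mathbf g_i$ translates the transcript by a fixed group element. This translation is injective, preserves $V_i$, and adds $c$ to the sum. Hence $n'_v(y+c)\ge n_v(y)$. For each integer $a\ge1$, it follows that
$$\{y:n'_v(y)\ge a\}\supseteq\{y:n_v(y)\ge a\}+C.$$
The right side has size at least $e^{d\gamma_i(\ell)}|\{y:n_v(y)\ge a\}|$. Sum over $v$ and $a$. ∎

The next lemma says that sets which grow slowly under addition of $C$ have a large sumset. We use the Brunn–Minkowski inequality [17]: for nonempty compact $K,K'\subset\mathbb R^d$,
$$\operatorname{vol}(K+K')^{1/d}\ge\operatorname{vol}(K)^{1/d}+\operatorname{vol}(K')^{1/d}.$$

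**Lemma 10.** *Let $Y_1,\dots,Y_h\subset\mathbb Z^d$ be finite and nonempty, with $|Y_a+C|\le e^{d\gamma_a}|Y_a|$. Then*
$$|Y_1+\dots+Y_h|^{1/d}\ge\sum_{a=1}^h\Big(\frac1{\gamma_a}-\log(2h)\Big).$$

*Proof.* Translate the sets into $\mathbb Z_{\ge0}^d$. Compression in a coordinate direction replaces the intersection with each line in that direction by an initial segment of the same size. Finite nonempty sets of integers satisfy $|U+U'|\ge|U|+|U'|-1$. Therefore a sum of compressed sets is contained in the compression of their sum.

Compressing all $Y_a$ in the same direction thus preserves their sizes and does not increase $|Y_a+C|$ or $|\sum_aY_a|$. Each nontrivial compression lowers the total of all coordinates, so repeated compression terminates. We may therefore assume that each $Y_a$ is a down-set. Sums of down-sets are again down-sets.

For a down-set $Y$ and $\lambda>0$, put
$$Y[\lambda]=\bigcup_{y\in Y}\prod_{c=1}^d[0,y_c+\lambda].$$
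Then $Y[\lambda]+Y'[\lambda']=(Y+Y')[\lambda+\lambda']$. Let $z(y)$ be the number of zero coordinates of $y$. Cutting each axis at $\lambda,\lambda+1,\lambda+2,\dots$ shows that
$$\operatorname{vol}Y[\lambda]=\sum_{y\in Y}\lambda^{z(y)}.$$

Fix $Y=Y_a$ and $\gamma=\gamma_a$, and let $\bar z$ be the mean of $z$ on $Y$. We have $(Y+C)[1]=Y[2]=Y[1]+[0,1]^d$. Jensen's inequality gives $|Y+C|\ge2^{\bar z}|Y|$, so $\bar z\le d\gamma/\ln2$. Brunn–Minkowski gives $|Y+C|^{1/d}\ge|Y|^{1/d}+1$, so $|Y|^{1/d}\ge1/(e^\gamma-1)$. Using Jensen's inequality again,
$$\operatorname{vol}(Y[1/h])^{1/d}\ge|Y|^{1/d}h^{-\bar z/d}\ge\frac{e^{-\gamma\log h}}{e^\gamma-1}\ge\frac{e^{-\gamma\log(2h)}}{\gamma}\ge\frac1\gamma-\log(2h).$$
Finally, $\sum_aY_a[1/h]=(\sum_aY_a)[1]$, which has volume $|\sum_aY_a|$. Brunn–Minkowski finishes the proof. ∎

We can now prove the theorem. Put $U_i=Q^{k_i/d}$.

Suppose that profiles $\ell^1,\dots,\ell^h$ add up to $L\mathbf 1$. Choose sets $Y_a\subseteq Y_{i,v_a}(\ell^a)$ attaining $\gamma_i(\ell^a)$. By linearity, $\sum_aY_a\subseteq Y_{i,v}(L\mathbf 1)$ with $v=\sum_av_a$. This set has at most $U_i^d$ elements by Lemma 1. Lemma 10 then gives
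$$\sum_{a=1}^h\frac1{\gamma_i(\ell^a)}\le U_i+h\log(2h).\tag{3}$$

Give each gradient $L$ tokens, and give all tokens independent uniform arrival times in $[0,1]$. Let $\ell(\tau)$ count the tokens of each gradient that arrive before time $\tau$. Splitting $[0,1]$ into $h$ equal intervals produces $h$ profiles that add up to $L\mathbf 1$. Each is distributed as $\ell(1/h)$. Take expectations in (3), and use monotonicity and Jensen's inequality. For $\tau\le1/h$,
$$\mathbb E\,\gamma_i(\ell(\tau))\ge\mathbb E\,\gamma_i(\ell(1/h))\ge\frac h{U_i+h\log(2h)}.$$
Integrating over the intervals $(1/(h+1),1/h]$ yields
$$\int_0^1\mathbb E\,\gamma_i(\ell(\tau))\,d\tau\ge\Psi(U_i),\qquad \Psi(U):=\sum_{h\ge1}\frac1{(h+1)(U+h\log(2h))}.$$

Apply Lemma 9 at each arrival. Given that a token arrives at time $\tau$, the preceding profile is formed by the other tokens, so it is stochastically dominated by $\ell(\tau)$. By monotonicity, a token of gradient $i$ therefore increases $\ln F$ by at least $d\Psi(U_i)$ in expectation. Hence
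$$P\ln Q\ge dL\sum_i\Psi(U_i).$$
The numbers $x_i=\ln U_i\ge0$ have mean $q$, and the last inequality becomes
$$q\ge Lt\cdot\frac1B\sum_i\Psi(e^{x_i}).\tag{4}$$

It remains to estimate $\Psi$. Its first term gives $\Psi(e^x)\ge e^{-x}/4$ for $x\ge0$. So (4) and convexity imply $qe^q\ge Lt/4$. In particular, $q$ is large whenever $Lt$ is large.

For $h\le U/(\ln U)^2$ we have $h\log(2h)=O(U/\ln U)$. These terms alone show that
$$\Psi(e^x)\ge(1-o(1))\,xe^{-x}\qquad(x\to\infty).$$
Fix $\eta\in(0,1)$, and choose $x_0\ge2$ such that $\Psi(e^x)\ge(1-\eta)xe^{-x}$ for $x\ge x_0$. The tangent to $xe^{-x}$ at $q$ is
$$\theta(x)=e^{-q}\big(q+(q-1)(q-x)\big).$$
For $q\ge x_0$, convexity on $[2,\infty)$ gives $\theta(x)\le xe^{-x}$ when $x\ge x_0$. For $0\le x\le x_0$ and $q$ sufficiently large,
$$\theta(x)\le q^2e^{-q}\le\Psi(e^{x_0})\le\Psi(e^x).$$
Thus $\Psi(e^x)\ge(1-\eta)\theta(x)$ for all $x\ge0$, once $Lt$ exceeds a constant depending only on $\eta$. Since $\theta$ is affine, (4) gives $q\ge(1-\eta)Lt\,qe^{-q}$. That is, $2^\beta\ge(1-\eta)Lt$. Take $\eta=1-2^{-\epsilon}$. ∎

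### A.4 Proof of Theorem 4

Here a transcript is the tuple of values of the given functions.

**Part (a).** For $T\subseteq\{1,\dots,n\}$, let $\Omega_T$ be the set of transcripts of inputs supported in $T$. Let $\pi_i$ delete the values of the functions that read variable $i$. Then $\pi_i\Omega_T$ does not depend on whether $i\in T$.

For each $v\in\pi_i\Omega_T$, take an input of largest weight among those supported in $T\setminus\{i\}$ with projection $v$. Change its $i$th bit to 1. The projection is still $v$ and the weight is larger, so the transcript lies outside $\Omega_{T\setminus\{i\}}$. Therefore
$$\frac{|\Omega_{T\cup\{i\}}|}{|\Omega_{T\setminus\{i\}}|}\ge1+\frac{|\pi_i\Omega_T|}{|\Omega_{T\setminus\{i\}}|}\ge1+\frac{|\pi_i\Omega_T|}{|\Omega_T|}.$$

Shearer's inequality [18] states that if every coordinate survives in at least $h$ projections of a finite set $\Omega$, then the product of their sizes is at least $|\Omega|^h$. Thus $\prod_i|\pi_i\Omega_T|\ge|\Omega_T|^{n-k}$.

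Let $T$ contain each variable independently with probability $\tau$, and put $\varphi(\tau)=\frac kn\mathbb E\ln|\Omega_T|$. Differentiate, and use the convexity of $x\mapsto\ln(1+e^x)$:
$$\varphi'=\frac kn\sum_i\mathbb E\ln\frac{|\Omega_{T\cup\{i\}}|}{|\Omega_{T\setminus\{i\}}|}\ge k\ln(1+e^{-\varphi})\ge\frac k{e^\varphi+1/2}.$$
Since $\varphi(0)=0$, the number $y=e^{\varphi(1)}$ satisfies $y+\frac12\ln y\ge k+1$. Hence $y\ge k+1-\frac12\ln(k+1)$. The number of transcripts is $y^{n/k}$.

**Part (b).** Suppose $J$ Boolean functions of $k$ variables each determine whether the weight is at least $\lceil n/2\rceil$. Put $\nu=\lceil Jk/n\rceil$ and $W=2^{\nu+1}$. It suffices to show that
$$\kappa<32\nu(\nu+1)W,$$
since this implies $\nu\ge\log\kappa-2\log\log\kappa-O(1)$. Assume otherwise.

Call a variable *light* if at most $\nu$ functions read it. At least $n/(\nu+1)$ variables are light. Choose $2W$ of them as *control* variables. At most $2W\nu k\le n/(16(\nu+1))$ variables share a function with a control variable, including the control variables themselves.

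Among the other light variables choose $2a$ *free* variables, where $a=\lfloor n/(4(\nu+1))\rfloor$. Initially set $a$ of them to 0 and $a$ to 1. Fix all remaining non-control variables so that the non-control weight is $\lceil n/2\rceil-W$. This is possible because $a+W\le\lfloor n/2\rfloor$.

For an assignment to the free variables, call the change from this initial weight its *offset*. Restrict transcripts to the functions that read no control variable. The other functions read no free variable. So a transcript determines the majority for every setting of the control variables. Varying their weight from $0$ to $2W$ tests the offset against every threshold in $[-W,W]$. Consequently, distinct offsets in $[-W,W]$ have distinct transcripts.

Call a family of assignments *good* if its transcripts are distinct and its offsets lie in $[-W,W]$. Suppose a good family has all offsets below $W$, and a free variable $i$ is 0 throughout it. Group its members by the values of the functions that do not read $i$. Each group has at most $2^\nu$ members. From each group take a member of largest offset, change variable $i$ to 1, and add the result to the family. As in part (a), the new transcripts are distinct from each other and from the old ones. The family remains good and grows by a factor of at least $1+2^{-\nu}$. Its largest offset rises by at most one. A symmetric step lowers offsets, using a variable that is 1 throughout.

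Start with the initial assignment and work in phases. At least half of the current family has nonpositive offsets, or at least half has nonnegative offsets. Keep that half, and perform $W$ upward or downward steps respectively, with unused free variables. The family stays good, and its size is multiplied by at least
$$\tfrac12(1+2^{-\nu})^W\ge2.$$
There are enough variables for $\lfloor a/W\rfloor$ phases, and there are at most $2^J$ transcripts. With $\Lambda=n/((\nu+1)W)$, we get $J\ge\Lambda/4-1$. But our assumption gives $\Lambda\ge32$ and $J\le\nu n/\kappa\le\Lambda/32$, a contradiction. ∎

### A.5 Proof of Lemma 5

Bundle $b$ contributes to $u$ only in degrees $br_c,\dots,br_c+r_c-1$. Since $\deg\Gamma=2s$, it contributes to $u\Gamma$ only in degrees $br_c,\dots,br_c+r-1$. These are its assigned nodes. All these degrees are below $mr_c+2s\le P$.

We have $d_c\ge P$, so $p\ge2^P>P$, and $\alpha^0,\dots,\alpha^{P-1}$ are distinct. Suppose a multiple $\sum_{j<P}c_jX^j$ of $\Gamma$ has at most $2s$ nonzero coefficients. The equations $\sum_jc_j(\alpha^j)^e=0$ for $e=1,\dots,2s$ form a Vandermonde system of full column rank in those coefficients. Hence they all vanish. ∎

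### A.6 Proof of Theorem 6

Every bundle sum has entries in $\{0,\dots,Lt_+\}$. So each packed slice is an integer less than $p$, and it determines the slice. By Lemma 5, Algorithm 1 recovers $u$, and hence $\mathbf S$, despite $s$ errors.

Summing, packing in a fixed base, reducing modulo $p$ and multiplying by $\Gamma$ are all additive. The mechanism is therefore linear. Each gradient is assigned to exactly $r$ nodes. Since $Q\le p\le2(1+Lt_+)^{d_c}$,
$$\beta\le\log(1+Lt_+)+1/d_c\le\log(1+Lt_+)+1/P.$$
Finally, a node holds at most $\lceil r/r_c\rceil$ consecutive bundles, and any $h$ consecutive bundles contain at most $\lceil hB/m\rceil$ gradients. ∎

### A.7 Proof of Theorem 7

Put
$$\Delta=L\sqrt{\tfrac12t_+\ln(2md/\delta)},\qquad \mu=2\lfloor2\Delta+L\rfloor+1.$$
By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every entry of every bundle sum is within $\Delta$ of its mean. Bundle sizes differ by at most one. On this event, any two bundle sums therefore differ by at most $2\Delta+L$ in each coordinate.

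Within each slice, deal the coordinates cyclically to the $m$ bundles. Each bundle receives at most $\lceil d_c/m\rceil\le2d_c/m$ coordinates of the slice. A bundle describes its slice by all the entries modulo $\mu$, together with the integer quotients by $\mu$ of the entries dealt to it. Since $\mu\ge L\sqrt{t_+}$, each quotient is at most $\sqrt{t_+}$. So there are at most
$$N=\mu^{d_c}(1+\sqrt{t_+})^{2d_c/m}$$
descriptions. Choose a prime $p$ with $N\le p\le2N$; then $p>P$. Label the descriptions by distinct elements of $\mathbb F_p$, and use these labels as the $u_{b,a}$ in the banded code.

By Lemma 5, the PS recovers every description despite $s$ errors. In each coordinate it then knows one bundle sum exactly and the others modulo $\mu$. On the event above, each of the others is the unique integer in its residue class within $2\Delta+L$ of the known one. The input is therefore safe.

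The word length satisfies
$$\beta\le\log\mu+\frac2m\log(1+\sqrt{t_+})+1.$$
Since $r\le P/2$, we have $m\ge P/(2r_c)$ and $t_+\le3t$. The assumption $r_c\log t\le P$ makes the middle term $O(1)$. Since $m\le d$, we have $\mu=O\big(L\sqrt{t\log(d/\delta)}\big)$, which proves the claim. ∎

## B Potential limitations of Cleisthenes

**Discussion.** For arbitrary encoders on worst-case vectors, we place the optimal word length only between about $\log(L\sqrt t)$ and $\log(Lt)$. Theorem 3 settles the linear case, and Theorem 4 covers one binary coordinate without adversaries. We do not know whether nonlinear coding across many coordinates can do better than $\log(Lt)$. Our upper and lower bounds may also be far apart when $r$ is close to $P$.

The model has one round of communication and a common bound on all message lengths. The codes require honest nodes to compute identical quantized gradients. Their recovery of the quantized sum is exact, but the effect of quantization on training is a separate question.
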